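# Continuous-time Hammerstein System Identification Without a Lower Bound on the Sampling Distance

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The characteristic of a continuous-time Hammerstein system is estimated from $n$ observations taken at deterministic instants, with independent input samples. The known convergence theorem for kernel estimates requires $n\Delta_n\to\infty$, where $\Delta_n$ is the smallest distance between the instants. Its proof uses two assumptions, bounded output variance and a regression identity at all lags, which conflict under dense sampling. We take them one at a time. Under the first, centered algorithms converge for every schedule, even on a finite horizon. The off-line one attains the optimal rate $n^{-s/(2s+1)}$ when the characteristic and the input density have smoothness $s$. Under the second, given an envelope of the impulse response, a weighted algorithm attains $N_n^{-s/(2s+1)}$, where $N_n$ is an explicit effective number of observations, at least of order $n\Delta_n$. If all differences between instants are distinct, this rate is minimax, and a convergent algorithm exists if and only if $N_n\to\infty$. If input and output are sampled simultaneously and the impulse response has finite quadratic variation and a nonzero initial value, differencing restores the rate $n^{-s/(2s+1)}$ for every schedule.**

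*Keywords*— **Hammerstein system, nonparametric identification, nonuniform sampling, kernel estimate, minimax rate.**

## I. Introduction

A Hammerstein system passes its input through a static nonlinearity and then through a linear filter. Under white input, kernel regression recovers the nonlinearity up to a constant factor. This was shown for discrete time in [1] and for continuously observed signals in [2], [3]; see also [4].

Greblicki [5] treated signals sampled at instants $t_1<t_2<\dots$. His main theorem gives convergence when $n\Delta_n\to\infty$, where $\Delta_n=\min_{i<n}(t_{i+1}-t_i)$. For $t_n=n^p$ he obtained the rate $n^{-\min(2/5,\,p/2)}$. For a finite horizon, and for $t_n=\ln n$, he gave examples in which the variance of the numerator of the estimate does not vanish. We know of no later weakening of this sampling condition.

The analysis in [5] uses two properties of the system, stated below as Assumptions A and B. They cannot in general hold together when samples become dense, so each of our theorems uses only one.

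- Under A (bounded output variance), the sampling condition can be deleted once the output mean is subtracted. This holds for the off-line algorithm and for both semirecursive ones (Theorems 1 and 4).
- Under B (regression identity at all lags), with an envelope on the impulse response, it can be replaced by the weaker condition $N_n\to\infty$. For schedules with distinct differences, no further weakening is possible (Theorems 2 and 5).
- Under B, it can be deleted if the impulse response has finite quadratic variation, as in any stable state-space system, its initial value is nonzero, and input and output are sampled simultaneously (Theorem 3).

Theorems 6 and 7 give matching upper and lower rates under Hölder smoothness. In the second case the lower bound again needs distinct differences.

Centering is not our idea. It is known that the shape of a regression function can be estimated at the usual rate despite long-memory errors [6], [7], and our centered estimate is the one studied in [8]. In those works the errors are independent of the regressors. Here the error in each output is built from the other regressors, and under B its variance is unbounded. A similar coupling arises for discrete treatments in experiments with interference [9]–[11]. Differencing is a standard prewhitening device. Our lower bounds use the two-hypothesis method [12], [13] and the splitting of a shift that underlies Stam's inequality [14].

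## II. Statement of the problem

The system has characteristic $m$ and impulse response $k$, with $k(t)=0$ for $t<0$. A *schedule* is a known sequence $0\le t_1<t_2<\dots$. For a known $\lambda\ge0$ we observe $U_i=U(t_i)$ and $Y_i=Y(t_i+\lambda)$, $i=1,\dots,n$.

White noise has no ordinary sample values, so we state the model directly for the samples. The $U_i$ are independent copies of a variable $U$ with density $f$. The function $m$ is Borel, $\sigma_V^2=Em^2(U)<\infty$, and $Em(U)=0$, as in [5]. Linearity and whiteness are expressed by

$$Y_i=\sum_{j=1}^n a_{ij}m(U_j)+\zeta_i,\qquad a_{ii}=k(\lambda).\tag{1}$$

The gains $a_{ij}$ are nonrandom. The vector $(\zeta_i)$ collects the measurement noise and the response to the unsampled input. It is square integrable and independent of $(U_j)$, and its components may be correlated in any way. Both $a_{ij}$ and $\zeta_i$ may depend on $n$. From (1),

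$$EY_i^2=\sigma_V^2\sum_{j=1}^n a_{ij}^2+E\zeta_i^2.\tag{2}$$

*Assumption A:* $EY_i^2\le\sigma_Y^2$ for all $i\le n$ and all $n$.

*Assumption B:* $a_{ij}=k(\lambda+t_i-t_j)$ and $E\zeta_i^2\le\sigma^2$ for all $i,j\le n$ and all $n$.

In [5], A follows from the postulated stationarity of the output, and B is the regression identity applied at every lag. By (2), the two conflict if, for instance, $k(t)=e^{-t}$ for $t\geq0$, $\sigma_V>0$, and the number of instants in a unit interval is unbounded.

Separately, each can be met on any schedule. Assumption A leaves the off-diagonal gains free. Assumption B describes an experiment in which the filter receives impulses of areas $m(U_1),\dots,m(U_n)$ at $t_1,\dots,t_n$, in addition to an independent background that produces an output of bounded mean square.

With B we use one of two restrictions on $k$. The first is

$$|k(t)|\le\alpha\psi(t),\tag{3}$$

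where $\alpha$ is unknown and the *envelope* $\psi$ is known. The envelope vanishes for $t<0$. On $[0,\infty)$ it is positive, continuous, nonincreasing and square integrable, with $\psi(0)=1$. One may take $e^{-\beta t}$, or $1/(1+t)$, which covers all exponentially bounded responses at once. Put

$$v_{ni}=1+\sum_{j\le n,\ j\ne i}\psi^2(\lambda+t_i-t_j),\qquad N_n=\sum_{i=1}^n\frac1{v_{ni}}.$$

We call $N_n\in[1,n]$ the *effective number of observations*.

The second restriction is finiteness of the quadratic variation

$$q(k)=\sup\sum_l\big(k(x_l)-k(x_{l-1})\big)^2,$$

where the supremum is over finite increasing sequences of real numbers. It holds whenever $k$ has bounded variation. Causality gives $k^2(t)\le q(k)$.

A point $u$ is *regular* if $f$ and $m$ are continuous at $u$ and $f(u)>0$. Positive constants independent of $n$ are denoted by $c$ and $C$.

## III. Algorithms

Throughout, $K$ is a bounded integrable Borel kernel with $\int K=1$ and $xK(x)\to0$ as $|x|\to\infty$. For fixed $u$ and bandwidths $h_n>0$, write

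$$K_h(x)=\frac1hK\Big(\frac{u-x}{h}\Big),\qquad \hat\eta_n(u)=\frac1n\sum_{i=1}^nK_{h_n}(U_i).$$

Our off-line algorithms have the form

$$\mu_n(u)=\sum_{i=1}^n w_iX_i\left(\frac{K_{h_n}(U_i)}{\hat\eta_n(u)}-1\right),\tag{4}$$

with nonrandom weights $w_i\ge0$ that sum to one. An estimate with zero denominator is set to zero. The density estimate $\hat\eta_n$ is deliberately left unweighted.

(a) The *centered algorithm* has $X_i=Y_i$ and $w_i=1/n$. It is the off-line estimate of [5] minus $\bar Y_n=n^{-1}\sum_iY_i$.

(b) The *weighted algorithm* has $X_i=Y_i$ and $w_i=1/(N_nv_{ni})$.

(c) The *differenced algorithm* uses output increments. For $\lambda=0$ it has $w_i=1/n$, $X_1=Y_1$ and $X_i=Y_i-Y_{i-1}$.

To define (c) for any $\lambda$, consider the intervals $[t_1,t_2),\dots,[t_{n-1},t_n),[t_n,\infty)$. Let $\mathcal J_n$ be the set of $j$ for which the $j$th interval contains an output instant $t_i+\lambda$, $i\le n$. Let $\tau_j$ be the first such instant, and let $J_n=|\mathcal J_n|$. For $j\in\mathcal J_n$ with predecessor $j'$ in $\mathcal J_n$, put

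$$X_j=Y(\tau_j)-Y(\tau_{j'}),\qquad w_j=1/J_n.$$

For the smallest $j$, omit the second term of $X_j$. Outside $\mathcal J_n$ put $X_j=w_j=0$. The associated gain is

$$\kappa_n=\frac1{J_n}\sum_{j\in\mathcal J_n}k(\tau_j-t_j).$$

For $\lambda=0$ we have $J_n=n$ and $\kappa_n=k(0)$.

The two semirecursive algorithms are

$$\tilde\mu_n(u)=\frac{\sum_{i=1}^n w_iY_iK_{h_i}(U_i)}{\sum_{i=1}^n w_iK_{h_i}(U_i)}-\sum_{i=1}^n w_iY_i,\tag{5}$$

with $w_i=1/n$ or $w_i=h_i/\sum_{j\le n}h_j$. They differ from those of [5] by the last sum, which can also be updated on-line.

## IV. Convergence of the off-line algorithms

In all three cases

$$X_i=\sum_{j=1}^n b_{ij}m(U_j)+\zeta_i',\tag{6}$$

with nonrandom $b_{ij}$ and with $(\zeta_i')$ square integrable and independent of $(U_j)$. Define

$$\kappa=\sum_iw_ib_{ii},\qquad \rho^2=\sum_iw_i^2\big(b_{ii}^2+EX_i^2\big),$$

$$S^2(h)=E\big\{\big(1+\sigma_V^2+m^2(U)\big)K_h^2(U)\big\}.$$

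Then $\mu_n(u)=\xi_n(u)/\hat\eta_n(u)$, where $\xi_n(u)=\sum_iw_iX_i\big(K_{h_n}(U_i)-\hat\eta_n(u)\big)$. The first lemma involves no mixing or sampling condition.

*Lemma 1:* Under (6), with $h=h_n$,

$$E\big|\xi_n(u)-\kappa m(u)\hat\eta_n(u)\big|\le\Big(3\rho+\frac{|\kappa m(u)|}{\sqrt n}\Big)S(h)+\big|\kappa E\{(m(U)-m(u))K_h(U)\}\big|.$$

*Proof:* Let $G_i=K_h(U_i)-EK_h(U)$ and $\bar X=\sum_iw_iX_i$. The variable on the left equals

$$\begin{aligned}&\Big[\sum_iw_iX_iG_i-\kappa E\{m(U)K_h(U)\}\Big]-\big(\bar X+\kappa m(u)\big)\big(\hat\eta_n(u)-E\hat\eta_n(u)\big)\\&\qquad+\kappa E\{(m(U)-m(u))K_h(U)\}.\end{aligned}$$

By Lemma 6 in the Appendix, the bracket has mean absolute value at most $2\rho S(h)$. Moreover,

$$E\bar X^2\le n\sum_iw_i^2EX_i^2\le n\rho^2,\qquad \operatorname{var}\hat\eta_n(u)\le S^2(h)/n.$$

The Cauchy–Schwarz inequality therefore bounds the mean absolute value of the second term by $(\rho+|\kappa m(u)|/\sqrt n)S(h)$. ■

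*Lemma 2:* The following hold for every schedule.

(a) Under A, the centered algorithm has $\kappa=k(\lambda)$ and $\rho^2\le(k^2(\lambda)+\sigma_Y^2)/n$.

(b) Under B and (3), the weighted algorithm has $\kappa=k(\lambda)$ and $\rho^2\le(\alpha^2+\alpha^2\sigma_V^2+\sigma^2)/N_n$.

(c) Under B, the differenced algorithm has $\kappa=\kappa_n$ and $\rho^2\le\big(q(k)(1+\sigma_V^2)+4\sigma^2\big)n/J_n^2$.

*Proof:* Part (a) is immediate. In (b), formula (2) gives

$$k^2(\lambda)+EY_i^2\le(\alpha^2+\alpha^2\sigma_V^2+\sigma^2)v_{ni},$$

and $\sum_iw_i^2v_{ni}=1/N_n$.

In (c), for $j\in\mathcal J_n$,

$$b_{jl}=k(\tau_j-t_l)-k(\tau_{j'}-t_l),\qquad E(\zeta_j')^2\le4\sigma^2,$$

where we take $\tau_{j'}=-1$ for the smallest $j$. Since $\tau_{j'}<t_j$, causality gives $b_{jj}=k(\tau_j-t_j)$. Thus $\kappa=\kappa_n$ and $b_{jj}^2\le q(k)$.

For each fixed $l$, the numbers $b_{jl}$ are increments of $k$ along an increasing sequence, so $\sum_jb_{jl}^2\le q(k)$. Summing over $l$ yields

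$$\sum_jEX_j^2\le n\sigma_V^2q(k)+4n\sigma^2,$$

which proves (c). ■

Let $M_n$ denote $n$, $N_n$ and $J_n^2/n$ in cases (a), (b) and (c), respectively. In each case $M_n\le n$, $\rho^2\le C/M_n$, and $\kappa$ is bounded, provided that $q(k)<\infty$ in case (c).

*Theorem 1:* Let A hold, $h_n\to0$ and $nh_n\to\infty$. For every schedule, the centered algorithm converges in probability to $k(\lambda)m(u)$ at every regular $u$.

*Theorem 2:* Let B and (3) hold, $h_n\to0$ and $N_nh_n\to\infty$. The weighted algorithm converges in probability to $k(\lambda)m(u)$ at every regular $u$.

*Theorem 3:* Let B hold, $q(k)<\infty$, $h_n\to0$ and $J_n^2h_n/n\to\infty$. For the differenced algorithm, $\mu_n(u)-\kappa_nm(u)\to0$ in probability at every regular $u$. In particular, if $\lambda=0$, $h_n\to0$ and $nh_n\to\infty$, it converges to $k(0)m(u)$ for every schedule.

*Proof of Theorems 1–3:* By Lemma 5, as $h\to0$,

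$$S^2(h)=O(1/h),\qquad EK_h(U)\to f(u),\qquad E\{(m(U)-m(u))K_h(U)\}\to0.$$

Since $M_nh_n\to\infty$ and $M_n\le n$, the bound in Lemma 1 tends to zero. Also $\hat\eta_n(u)\to f(u)>0$ in probability. Division by $\hat\eta_n(u)$ completes the proof. ■

## V. Convergence of semirecursive algorithms

The bandwidth conditions below are those of [5]. The sampling conditions imposed there, $n\Delta_n\to\infty$ and $\Delta_n\sum_{i\le n}h_i\to\infty$, are not needed.

*Theorem 4:* Let A hold and $h_n\to0$. For the first choice of weights in (5), assume $n^{-2}\sum_{i\le n}h_i^{-1}\to0$. For the second, assume $\sum_ih_i=\infty$. Then, for every schedule, $\tilde\mu_n(u)\to k(\lambda)m(u)$ in probability at every regular $u$.

*Proof:* In both cases $\sum_iw_i^2/h_i\to0$, and $w_i\to0$ for each fixed $i$. Weighted averages therefore preserve limits of sequences. By Lemma 5, $\sup_ih_iS^2(h_i)<\infty$ and $f_i=EK_{h_i}(U)\to f(u)$. Consequently, the denominator $\eta=\sum_iw_iK_{h_i}(U_i)$ tends to $f(u)$ in mean square.

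With $G_i=K_{h_i}(U_i)-f_i$, we have, for $\eta\neq0$,

$$\eta\,\tilde\mu_n(u)=\sum_iw_iY_iG_i+\sum_iw_i\big(f_i-f(u)\big)Y_i-\big(\eta-f(u)\big)\sum_iw_iY_i.$$

By Lemmas 5 and 6, the first term tends in mean to $k(\lambda)m(u)f(u)$. The other two have mean absolute values at most $\sigma_Y\sum_iw_i|f_i-f(u)|$ and $\sigma_Y\{E(\eta-f(u))^2\}^{1/2}$. Both tend to zero. ■

## VI. Sampling and convergence

Theorem 1 identifies the obstacle met in [5]. Under its hypotheses, the uncentered estimate converges to $k(\lambda)m(u)$ if and only if $\bar Y_n\to0$ in probability. Dense sampling can thus spoil only the level of that estimate, not its shape.

Under B the schedule matters more. We first bound $N_n$ and $J_n$.

*Lemma 3:*

(i) $N_n\ge cn\Delta_n$.

(ii) If $\lambda=0$, then $N_n\ge\ln n$ for every schedule. If $t_n=\ln n$, then $N_n\ge e^{-\lambda}\ln n$.

(iii) If $t_{i+1}-t_i$ is nonincreasing, then $J_n\ge\#\{i:t_i+\lambda\le t_n\}$.

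*Proof:* For fixed $i$, the numbers $\lambda+t_i-t_j$ are at least $\Delta_n$ apart. Hence $v_{ni}\le2+\Delta_n^{-1}\int\psi^2$, and (i) follows because $\Delta_n\le\Delta_2$.

Next, $v_{ni}\le\#\{j:t_j\le t_i+\lambda\}$. This count equals $i$ when $\lambda=0$, and is at most $e^\lambda i$ when $t_n=\ln n$. This gives (ii).

Finally, if $t_i+\lambda\in[t_j,t_{j+1})$, then $j\ge i$, so

$$t_{i+1}+\lambda\ge t_j+(t_{i+1}-t_i)\ge t_{j+1}.$$

The output instants not exceeding $t_n$ therefore lie in different intervals. ■

By (i), Theorem 2 covers every schedule admitted in [5]. We now show that its condition is also necessary.

A schedule has *distinct differences* if the numbers $t_i-t_j$, $i\ne j$, are all different. This happens with probability one when the instants are perturbed by independent, continuously distributed jitter, however small.

Let $f$ be continuous and positive at $u$. Choose $\delta\in(0,1)$ such that $f(u)/2\le f\le2f(u)$ on $[u-\delta,u+\delta]$. Fix a nonzero $C^\infty$ function $m_0$ supported in $(u+\delta/2,u+\delta)$ with $Em_0(U)=0$. Fix also a $C^\infty$ function $\phi\ge0$ supported in $[-1,1]$ with $\phi(0)=1$. For $0<h\le\delta/3$ and $\gamma>0$, put

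$$g_h(x)=\phi\Big(\frac{x-u}h\Big)-c_h\,\phi\Big(\frac{x-u}h+2\Big),\qquad m_\pm=m_0\pm\gamma g_h,$$

where $c_h\in[1/4,4]$ is determined by $Eg_h(U)=0$. Then $m_\pm(u)=\pm\gamma$ and $Eg_h^2(U)\le Ch$. Since $m_0$ and $g_h$ have disjoint supports,

$$|m_+|=|m_-|\ge|m_0|.\tag{7}$$

Let $\theta_{ij}$, $i\ne j$, be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and independent of the input and noise. For a schedule with distinct differences, define a random impulse response by

$$k(\lambda+t_i-t_j)=\alpha\psi(\lambda+t_i-t_j)\theta_{ij},\qquad i\ne j,\tag{8}$$

and by $k=\alpha\psi$ elsewhere. It satisfies (3), does not depend on $n$, and has $k(\lambda)=\alpha\psi(\lambda)$.

*Lemma 4:* Let the schedule have distinct differences. Let B hold with $m=m_\pm$, with $k$ given by (8), and with independent $N(0,\sigma^2)$ noises $\zeta_i$, $\sigma>0$. Let $P_\pm$ be the law of the $n$ observed pairs, averaged over $k$. Then every estimate $T$ satisfies

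$$\sum_\pm P_\pm\big\{|T-k(\lambda)m_\pm(u)|\ge k(\lambda)\gamma\big\}\ge1-C\gamma\sqrt{hN_n},\tag{9}$$

where $C$ does not depend on $\gamma$, $h$ or $n$.

*Proof:* Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and does not increase under measurable maps. Also, $H$ dominates the total variation distance [13, Sec. 2.4]. The two events in (9) cover the sample space, so it suffices to prove

$$H^2(P_+,P_-)\le C\gamma^2hN_n.$$

Condition on $U_1,\dots,U_n$. The $Y_i$ are then independent, because they involve disjoint sets of the $\theta_{ij}$. Write $\zeta_i=\sigma\theta_{ii}$ with $\theta_{ii}$ standard normal. By (7) and the symmetry of $\theta_{ij}$, the variable $Y_i$ is distributed as

$$k(\lambda)m_\pm(U_i)+\sum_{j=1}^nc_{ij}\theta_{ij},$$

where $c_{ii}=\sigma$ and $c_{ij}=\alpha\psi(\lambda+t_i-t_j)|m_+(U_j)|$ for $j\ne i$. The two conditional laws of $Y_i$ thus differ only by the shift $d_i=2k(\lambda)\gamma g_h(U_i)$.

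Let $Q_i=\sum_jc_{ij}^2$. Shifting each $\theta_{ij}$ by $d_ic_{ij}/Q_i$ produces the shift $d_i$. A density $\varphi$ with absolutely continuous square root satisfies

$$H^2\big(\varphi,\varphi(\cdot-y)\big)\le y^2\int\big((\sqrt\varphi)'\big)^2.$$

The integral is $\pi^2/4$ for the cosine density and $1/4$ for the normal one. Hence the squared distance between the two conditional laws of $Y_i$ is at most $\pi^2d_i^2/(4Q_i)$.

By (7), $Q_i\ge\sigma^2+R_i$, where

$$R_i=\alpha^2\sum_{j\ne i}\psi^2(\lambda+t_i-t_j)\,m_0^2(U_j)$$

is independent of $U_i$. Summing over $i$ and averaging over the inputs gives

$$H^2(P_+,P_-)\le\pi^2k^2(\lambda)\gamma^2\,Eg_h^2(U)\sum_{i=1}^nE\frac1{\sigma^2+R_i}.$$

Now $ER_i=\alpha^2Em_0^2(U)(v_{ni}-1)$ and $\operatorname{var}R_i\le\alpha^2\|m_0\|_\infty^2ER_i$. If $v_{ni}\ge2$, Chebyshev's inequality yields

$$E\frac1{\sigma^2+R_i}\le\frac2{ER_i}+\frac1{\sigma^2}P\Big\{R_i<\frac{ER_i}2\Big\}\le\frac C{v_{ni}}.$$

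If $v_{ni}<2$, the same bound follows from $R_i\ge0$. The sum is therefore at most $CN_n$. ■

*Theorem 5:* Let the schedule have distinct differences, and let $f$ be continuous and positive at $u$. Consider the systems that satisfy B and have $m$ continuous at $u$.

(i) An algorithm converging in probability to $k(\lambda)m(u)$ for all such systems obeying (3) exists if and only if $N_n\to\infty$.

(ii) An algorithm converging for all such systems with $|k(t)|\le\alpha e^{-\beta t}$, both $\alpha$ and $\beta>0$ unknown, exists if and only if $N_n\to\infty$ for each envelope $e^{-\beta t}$.

*Proof:* Sufficiency in (i) is Theorem 2 with $h_n=N_n^{-1/2}$.

For necessity, suppose that $N_n$ is bounded along a subsequence. Fix $h=\delta/3$, and fix $\gamma$ so small that the right side of (9) is at least $1/2$ along that subsequence. If an algorithm converged for every realization of (8) with both $m_+$ and $m_-$, dominated convergence would make the left side of (9) tend to zero. This is a contradiction.

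Necessity in (ii) follows from (i). For sufficiency, choose $\beta_n\to0$ so slowly that $N_n$, computed with the envelope $e^{-\beta_nt}$, tends to infinity. Use the corresponding weights and $h_n=N_n^{-1/2}$. Each admissible $k$ obeys (3) with this envelope for all large $n$, with a fixed $\alpha$. The constant in Lemma 2(b) does not involve $\psi$, so the proof of Theorem 2 applies. ■

## VII. Convergence rate

Let $s>0$ and $\ell=\lceil s\rceil-1$. Denote by $\mathcal H(s,L)$ the functions that have, on $[u-1,u+1]$, derivatives of orders $0,\dots,\ell$ bounded by $L$, the last being Hölder with exponent $s-\ell$ and constant $L$.

Fix $f\in\mathcal H(s,L)$ with $f(u)>0$, and fix positive $\alpha,\sigma,\sigma_Y$. We consider three classes of systems, each with $m\in\mathcal H(s,L)$ and $\sigma_V\le L$:

- $\mathcal S_a$: Assumption A holds and $|k(\lambda)|\le\alpha$.
- $\mathcal S_b$: Assumption B and (3) hold.
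- $\mathcal S_c$: Assumption B holds and $q(k)\le\alpha^2$.

They correspond to algorithms (a), (b) and (c). The numbers $M_n$ and $\kappa$ are those of Section IV.

*Theorem 6:* Let $K$ vanish outside $[-1,1]$ and satisfy $\int x^jK(x)dx=0$ for $1\le j\le\ell$. Suppose that $M_n\to\infty$, and take $h_n=M_n^{-1/(2s+1)}$. Then, in each of the three cases and for every $x>0$,

$$\limsup_{n\to\infty}\ \sup_{\mathcal S}P\Big\{|\mu_n(u)-\kappa m(u)|>xM_n^{-s/(2s+1)}\Big\}\le\frac Cx,$$

where $\mathcal S$ is the corresponding class and $C$ does not depend on the schedule.

*Proof:* The function $(m-m(u))f$ vanishes at $u$ and belongs to $\mathcal H(s,L')$, with $L'$ depending only on $s$ and $L$. For $h\le1$, Taylor's formula and the moment conditions give

$$|E\{(m(U)-m(u))K_h(U)\}|\le Ch^s.$$

Also $S^2(h)\le C/h$. By Lemmas 1 and 2, uniformly over the class,

$$E|\xi_n(u)-\kappa m(u)\hat\eta_n(u)|\le C\big((M_nh_n)^{-1/2}+h_n^s\big)=2CM_n^{-s/(2s+1)}.$$

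The probability that $\hat\eta_n(u)<f(u)/2$ is the same for all systems in the class and tends to zero. Markov's inequality finishes the proof. ■

*Theorem 7:* Consider any of the following cases:

- $\mathcal S_b$, for a schedule with distinct differences;
- $\mathcal S_a$, for any schedule;
- $\mathcal S_c$ with $\lambda=0$, for any schedule.

There is $c>0$ such that, for every $n\ge2$ and every estimate $T$, some system in the class satisfies

$$P\Big\{|T-k(\lambda)m(u)|\ge cM_n^{-s/(2s+1)}\Big\}\ge\frac14.$$

In $\mathcal S_b$ and $\mathcal S_c$ its impulse response can be taken continuous on $[0,\infty)$.

*Proof:* Take $h=(\delta/3)M_n^{-1/(2s+1)}$ and $\gamma=\varepsilon h^s$. The Hölder norm of $h^sg_h$ is bounded uniformly in $h$. Thus, for sufficiently small fixed $m_0$ and $\varepsilon$, both $m_\pm$ belong to $\mathcal H(s,L)$ and have $\sigma_V\le L$. Moreover, $\gamma^2hM_n\le\varepsilon^2$.

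For $\mathcal S_b$, decrease $\varepsilon$ until the right side of (9) is at least $1/2$. One of the two averaged probabilities is then at least $1/4$, and so is the probability for some realization of $k$. Only finitely many values of $k$ enter the observations. Linear interpolation of $k/\psi$ between them makes $k$ continuous on $[0,\infty)$ and preserves (3).

The other two classes contain the model $Y_i=\kappa_0m_\pm(U_i)+\zeta_i$, with a small fixed $\kappa_0>0$ and independent Gaussian noise of small fixed variance. In $\mathcal S_c$ it is obtained from $k(t)=\kappa_0(1-t/\Delta_n)_+$, $t\ge0$. The calculation in Lemma 4, with only the Gaussian terms, gives $H^2\le C\gamma^2hn$. We conclude as before. ■

The bound with $M_n=n$ is the classical one of [12]. The new facts are that it is attained on every schedule in $\mathcal S_a$, and in $\mathcal S_c$ with $\lambda=0$, and that $N_n$ takes the place of $n$ in $\mathcal S_b$.

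## VIII. Examples

*Power schedules.* Let $t_n=n^p$, $0<p\le1$. Lemma 3(i) gives $N_n\ge cn^p$. Conversely, $t_i-t_j\le i^{p-1}(i-j)$ for $j\le i$, so $v_{ni}\ge\psi^2(\lambda+1)\,i^{1-p}$. Hence $N_n$ is exactly of order $n^p$.

The differences are distinct for all but countably many $p$. Indeed, each possible coincidence is a zero of one of countably many analytic functions of $p$, none identically zero.

*Logarithmic schedules.* Let $\lambda>0$. For $t_n=\ln n$, Lemma 3(ii) shows that the weighted algorithm converges with a suitable bandwidth. Now take $t_n=(\ln n)^p$ with $0<p<1$.

The indices with $t_i>t_n-\lambda$ contribute at most $\psi^{-2}(2\lambda)$ to $N_n$. For the others, convexity gives $(t_i+\lambda)^{1/p}\ge\ln i+\lambda(\ln i)^{1-p}$, and therefore

$$v_{ni}\ge\psi^2(\lambda)\,\#\{j\ge i:t_j\le t_i+\lambda\}\ge\psi^2(\lambda)\,i\big(e^{\lambda(\ln i)^{1-p}}-1\big).$$

The reciprocals are summable over $i\ge2$, so $N_n$ is bounded. Again the differences are distinct for all but countably many $p$. For all such $p$, no algorithm converges for every system in the class of Theorem 5, although the horizon is infinite.

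*Differencing with a positive lag.* For $t_n=n^p$, $0<p<1$, and for $t_n=\ln n$, Lemma 3(iii) gives $J_n\ge cn$. The differenced algorithm then has the rate $n^{-s/(2s+1)}$ in $\mathcal S_c$ for every $\lambda$. Since $0\le\tau_j-t_j<t_{j+1}-t_j$ for $j<n$, and these gaps tend to zero, its gain $\kappa_n$ tends to $k(0)$ if $k$ is right-continuous at zero.

The table lists upper bounds on the error in probability for $s=2$ and $\lambda=0$.

| Schedule | Stated in [5] (uses A and B) | $\mathcal S_a$ | $\mathcal S_b$ | $\mathcal S_c$ |
|---|---|---|---|---|
| $t_n=n^p$, $0<p\le1$ | $n^{-\min(2/5,\,p/2)}$ | $n^{-2/5}$ | $n^{-2p/5}$ | $n^{-2/5}$ |
| $t_n=\ln n$ | no convergence result | $n^{-2/5}$ | $(\ln n)^{-2/5}$ | $n^{-2/5}$ |
| $t_n=1-1/n$ | no convergence result | $n^{-2/5}$ | $(\ln n)^{-2/5}$ | $n^{-2/5}$ |

The rate in [5] relies on bounded variance, so it should be compared with the column $\mathcal S_a$. By Theorem 7, for all but countably many $p<1$ it cannot be attained uniformly under B and (3) alone.

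## IX. Final remarks

Under bounded output variance, centering makes the schedule irrelevant to convergence and to the optimal rate. Under B with only an envelope, each observation is worth $1/v_{ni}$ of an isolated one. Finite quadratic variation removes this loss when $\lambda=0$ and $k(0)\ne0$.

Two questions remain open under B. We have not proved the lower bound in terms of $N_n$ for schedules with repeated differences. We have also not determined the best rate for smooth impulse responses with $k(0)=0$, for which Theorem 6 gives the upper bound $N_n^{-s/(2s+1)}$ under (3).

## Appendix

The first lemma is Theorem 1A of [15].

*Lemma 5:* Let $\Phi$ be a bounded integrable Borel function with $x\Phi(x)\to0$ as $|x|\to\infty$. If $g$ is integrable and continuous at $u$, then

$$\frac1h\int\Phi\Big(\frac{u-x}h\Big)g(x)\,dx\to g(u)\int\Phi\qquad\text{as }h\to0.$$

We apply it with $\Phi=K$ or $K^2$ and with $g=f$, $mf$ or $m^2f$.

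The next proof is an elementary discrete counterpart of the variance calculation for the Skorokhod integral [16].

*Lemma 6:* Let (6) hold, let $h_1,\dots,h_n>0$, and put $G_i=K_{h_i}(U_i)-EK_{h_i}(U)$. Then

$$E\Big|\sum_iw_i\big(X_iG_i-b_{ii}E\{m(U)K_{h_i}(U)\}\big)\Big|\le2\Big(\sum_iw_i^2\big(b_{ii}^2+EX_i^2\big)S^2(h_i)\Big)^{1/2}.$$

*Proof:* Write $X_i=b_{ii}m(U_i)+X_i'$. The variables $m(U_i)G_i$ are independent. Since $Em(U)=0$, their means are $e_i=E\{m(U)K_{h_i}(U)\}$, and their second moments are at most $2S^2(h_i)$. Hence

$$E\Big(\sum_iw_ib_{ii}\big(m(U_i)G_i-e_i\big)\Big)^2\le2\sum_iw_i^2b_{ii}^2S^2(h_i).\tag{10}$$

It remains to bound $\sum_iw_iG_iX_i'$. As $X_i'$ is independent of $U_i$,

$$E(G_iX_i')^2\le S^2(h_i)EX_i^2.$$

For $i\ne l$, write $X_i'=b_{il}m(U_l)+\chi$ and $X_l'=b_{li}m(U_i)+\chi'$, where $(\chi,\chi')$ is independent of $(U_i,U_l)$. In the expansion of $E\{G_iX_i'G_lX_l'\}$, every term containing $\chi$ or $\chi'$ has a factor $EG_i=0$ or $EG_l=0$. Thus

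$$E\{G_iX_i'G_lX_l'\}=b_{il}b_{li}e_ie_l.$$

We have $e_i^2\le\sigma_V^2S^2(h_i)$ and, as in (2), $\sigma_V^2\sum_lb_{il}^2\le EX_i^2$. The inequality $2|xy|\le x^2+y^2$ now gives

$$\sum_{i\ne l}|w_iw_lb_{il}b_{li}e_ie_l|\le\sum_iw_i^2e_i^2\sum_lb_{il}^2\le\sum_iw_i^2S^2(h_i)EX_i^2.$$

Consequently,

$$E\Big(\sum_iw_iG_iX_i'\Big)^2\le2\sum_iw_i^2S^2(h_i)EX_i^2.\tag{11}$$

Add the square roots of (10) and (11), and use $\sqrt{2x}+\sqrt{2y}\le2\sqrt{x+y}$. ■
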